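\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhat}{\widehat{x}}

\title{Lower bounds on the high precision work for least-squares problems in the standard rounding model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One step of two-precision iterative refinement for an $m\times n$ least-squares problem takes $2mn$ or about $4mn$ flops in the higher precision, depending on the approach. We ask whether any algorithm can reach working accuracy with fewer. We use the standard $(1+\delta)$ model with finitely many exact constants, and allow unlimited branching and unlimited work in the working precision. The dimensions are fixed, the unit roundoff $u$ tends to zero, and the admissible condition number $\kappa_0$ tends to infinity. If the higher precision $u_r$ has no spare digits, that is, $u=O(u_r\kappa_0)$, then $2mn-O(m+n)$ high precision operations are necessary. This holds even for square systems and for problems that are consistent to working accuracy. When also $u_r\kappa_0=O(u)$ and $\kappa_0\le u^{-1/2}$, one classical refinement step attains this count on problems with small residuals, and is thus optimal to leading order. If $m>n$ and relative residuals of order $1/\kappa_0$ are admitted, the lower bound rises to $\frac73mn-O(m+n)$. Without the assumption on $u_r$, and even if the high precision is exact, $\frac32mn-O(m+n)$ operations are necessary.
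\end{abstract}

\begin{keywords}
mixed precision, iterative refinement, least-squares, lower bounds, algebraic complexity
\end{keywords}

\begin{AMS}
65F20, 65G50, 65Y20, 68Q17
\end{AMS}

\section{Introduction}
Iterative refinement improves a computed solution by evaluating a residual in a high precision and solving for a correction in the working precision \cite{Wil}. There are several ways to apply this idea to the least-squares problem
\begin{equation}\label{eq:LS}
\min_x\|b-Ax\|,\qquad A\in\R^{m\times n},\quad \operatorname{rank}A=n.
\end{equation}
Golub's least-squares system (LS) approach \cite{Gol} evaluates $r=b-Ax$ and uses it as a new right-hand side. Golub and Wilkinson \cite{GW} showed that this is reliable only for small residuals. The semi-normal equations approach \cite{GW,Bj87} and the augmented system approach \cite{Bj67} tolerate larger residuals, and both evaluate $A^Tr$ in the high precision as well. Carson and Dau\v{z}ickait\.{e} \cite{CD} compare the three approaches and count $2mn$, $4mn-n$, and $4mn+m-n$ high precision flops per step, respectively.

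This comparison raises two questions. Is some other method cheaper than all three? Does a larger residual really require more high precision work? The answers are not obvious, because an algorithm need not form a residual at all. It holds the exact data, it may branch, and a working precision subtraction of nearby numbers reveals their trailing digits.

We address both questions for all algorithms in the standard model of rounding, charging nothing for working precision operations. The results are asymptotic: the dimensions are fixed, the working unit roundoff $u$ tends to zero, and the bound $\kappa_0$ on the condition number tends to infinity. Let $u_r$ be the high precision unit roundoff. Suppose that $u^{3/2}\le u_r=o(u)$ and that $\kappa_0=u/u_r$, which is the largest order at which working accuracy is possible. Then our results read as follows.
\begin{itemize}
\item For relative residuals up to $\kappa_0^{-2}$, the least possible number of high precision operations is $2mn-O(m+n)$. One step of the LS approach is therefore optimal to leading order, and so is one step of Wilkinson's refinement for square systems.
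\item For $m>n$ and relative residuals up to $\kappa_0^{-1}$, this number lies between $\frac73mn-O(m+n)$ and $4mn$. For $m>n\ge60$, no algorithm solves these problems within the budget of the LS approach.
\end{itemize}
Section~\ref{sec:results} gives lower bounds for every $u_r$, including $u_r=u^2$. We do not determine the exact constant for larger residuals.

The closest earlier work that we know of is by Demmel, Dumitriu, and Holtz \cite{DDH}; see also \cite{DDHK}. They use the same rounding model to study which polynomials can be evaluated accurately, and which operations must be supplied in high precision for this purpose. They do not count these operations. Miller \cite{Mil} showed that stability requirements can force an operation count. The lower bounds of \cite{DEM} count calls to an exact matrix-vector oracle. In exact arithmetic, Winograd \cite{Win70} proved that evaluating $Ax$ takes $mn$ multiplications, by Pan's substitution method \cite{Pan}. Bounds of this kind do not apply directly here, since our algorithms need not evaluate any prescribed expression. Our counting arguments are nevertheless related to the substitution and transcendence degree methods \cite{BCS}, to lower bounds for membership tests \cite{BL}, and to the transposition principle \cite{KKB}.

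The paper is organized as follows. Section~\ref{sec:results} states the model and the results. Section~\ref{sec:deform} shows how rounding errors can conceal a change of the data, and Section~\ref{sec:test} constructs the test problems. The lower bounds are proved in Sections~\ref{sec:any} and \ref{sec:tight}, and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:summary} is a summary.

\subsection{Notation}
All norms are 2-norms, and $\kappa(A)=\|A\|\|A^\dagger\|$. The solution and residual of \eqref{eq:LS} are $x^*$ and $r^*$. We consider the classes
\[
\cP(\kappa_0,\rho_0)=\{(A,b):\ \kappa(A)\le\kappa_0,\ x^*\neq0,\ \|r^*\|\le\rho_0\|A\|\|x^*\|\}.
\]
Constants in $O(\cdot)$ may depend on $m$ and $n$, except in $O(m+n)$. We put $N=mn$.

\section{Model of computation and main results}\label{sec:results}
An algorithm starts with the entries of $A$ and $b$ and a finite set $\cC\subset\R$ of exact constants. In each step it does one of the following.
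\begin{enumerate}
\item It applies $+,-,\times,/$, or $\sqrt{\ }$ to stored numbers and stores the exact result times $1+\delta$. Here $|\delta|\le u$ for a working precision operation and $|\delta|\le u_r$ for a high precision operation.
\item It stores $\alpha(1+\delta)$ with $|\delta|\le u$, for a real number $\alpha$ of its choice.
\item It copies, negates, or compares stored numbers exactly.
\item It stops and returns $n$ stored numbers $\xhat$.
\end{enumerate}
The next step may depend in any way on $u,u_r,\kappa_0,\rho_0$ and on the outcomes of earlier comparisons. A \emph{run} is an execution with admissible values of $\delta$, and the \emph{exact run} has all $\delta=0$. The algorithm has \emph{error at most $\eta$} on a problem if every run terminates with $\|\xhat-x^*\|\le\eta\|x^*\|$. We let $S$ count the high precision additions and subtractions of a run, and $M$ its other high precision operations, which we call multiplications.

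This is the usual model of rounding error analysis \cite{Hig}. A fused multiply-add is treated as two operations with two errors. Error-free transformations \cite{ORO} use properties of floating point numbers that lie outside the model. Our results cover them only when they emulate precision $u_r$ and each emulated operation is counted.

\begin{theorem}\label{th:lower}
Fix $m\ge n\ge4$, the set $\cC$, and $C>0$. Consider a sequence of parameters with
\[
0\le u_r\le u,\qquad \rho_0\ge u,\qquad u\to0,\qquad \kappa_0\to\infty,
\]
and for each member an algorithm with error at most $Cu$ on all of $\cP(\kappa_0,\rho_0)$. Assume that the number of high precision operations per run is bounded along the sequence. Then, for all but finitely many members, each of the following holds for the exact run on some problem in $\cP(\kappa_0,\rho_0)$.
\begin{enumerate}
\item[(i)] $S\ge mn-4m-2n$ and $M\ge\frac12(mn-3m-n)$.
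\item[(ii)] If $u=O(u_r\kappa_0)$, then $S\ge mn-4m-2n$ and $M\ge mn-2m-n$.
\item[(iii)] If $u=O(u_r\kappa_0)$, $\kappa_0^{-1}=O(\rho_0)$, and $m>n$, then
\[
S+M\ge\tfrac73mn-10(m+n).
\]
\end{enumerate}
\end{theorem}

The boundedness assumption does not restrict the resulting bounds on $S+M$, because a subsequence of algorithms that violated such a bound would satisfy the assumption. The following upper bounds use known algorithms.

\begin{theorem}\label{th:upper}
Fix $m\ge n$. Let $u\to0$, $u_r\le u$, $\kappa_0=O(u^{-1/2})$, and $u_r\kappa_0=O(u)$. A Householder QR solve in precision $u$, followed by one refinement step, has error $O(u)$ on $\cP(\kappa_0,\rho_0)$ in the following cases.
\begin{enumerate}
\item[(i)] $\rho_0=O(\kappa_0^{-2})$ and the LS approach is used. Then $S=M=mn$.
\item[(ii)] $\rho_0=O(\kappa_0^{-1})$ and the semi-normal equations are used. Then $S,M\le2mn$.
\item[(iii)] $\rho_0=O(\kappa_0^{-2})$, $u_r\kappa_0^2=O(u)$, and the LS approach is used with the residual evaluated by \eqref{eq:wino}. Then $M\le\frac12mn+O(m+n)$ and $S\le\frac32mn+O(m+n)$.
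\end{enumerate}
\end{theorem}

\begin{observation}
If $u^{3/2}\le u_r=o(u)$ and $\kappa_0=u/u_r$, the two theorems give the statements in the introduction. Now let $u_r=u^2$. For $\kappa_0\to\infty$ with $\kappa_0\le u^{-1/2}$ and $\rho_0=\kappa_0^{-2}$, both leading constants in Theorem~\ref{th:lower}(i) are attained, by different algorithms. In particular, part (ii) of that theorem is false without a condition on $u_r$. For $\kappa_0$ of order $u^{-1}$, parts (ii) and (iii) apply, but Theorem~\ref{th:upper} does not, and we claim no matching upper bound.
\end{observation}

\section{Deformation of a run}\label{sec:deform}
Working precision operations cannot detect a slight deformation of the real line.

\begin{lemma}\label{lem:deform}
Let $u\le1/2$. Let $\varphi:\R\to\R$ be odd, fix every element of $\cC$, and satisfy
\begin{equation}\label{eq:lip}
|\varphi(s)-\varphi(t)-(s-t)|\le\tfrac u4|s-t|\qquad(s,t\in\R).
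\end{equation}
Let the exact run on $(A,b)$ return $\xhat$. Suppose that each of its high precision operations $z=s\circ t$ satisfies $\varphi(z)=(\varphi(s)\circ\varphi(t))(1+\delta)$ with $|\delta|\le u_r$, and similarly for square roots. Then some run on $(\varphi(A),\varphi(b))$ returns $\varphi(\xhat)$, where $\varphi$ acts entrywise.
\end{lemma}

\begin{proof}
Replace each stored number $z$ by $\varphi(z)$. Since $\varphi$ is odd and strictly increasing, negations and comparisons are preserved. Put $\eta=u/4$. By \eqref{eq:lip}, $\varphi(s)=s(1+\theta)$ and
\[
\varphi(s)+\varphi(t)=\varphi(s)-\varphi(-t)=(s+t)(1+\theta'),
\]
with $|\theta|,|\theta'|\le\eta$. For every operation, $\varphi(s\circ t)$ therefore equals $\varphi(s)\circ\varphi(t)$ times a factor between $(1-\eta)^2/(1+\eta)$ and $(1+\eta)/(1-\eta)^2$. For $\eta\le1/8$ this factor lies in $[1-u,1+u]$. The same holds for square roots and for steps of the second kind. The high precision operations are admissible by assumption.
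\end{proof}

\subsection{Limiting accuracy}
A first consequence explains why the condition $u=O(u_r\kappa_0)$ means that there are no spare digits.

\begin{proposition}\label{pr:floor}
Let $m>n\ge2$, $\kappa_0\ge128$, $\rho_0\ge0$, and $0<u_r\le u\le1/2$. If an algorithm has error at most $\eta$ on $\cP(\kappa_0,\rho_0)$, then
\[
\eta\ge c\min\{1,\ u_r(\kappa_0+\kappa_0^2\rho_0)\}
\]
for an absolute constant $c>0$. For $m=n$ this holds with $\rho_0=0$.
\end{proposition}

With $u_r=u^2$, error $O(u)$ thus requires $\kappa_0^2\rho_0=O(u^{-1})$. Up to a constant, this is Bj\"orck's sufficient condition for the augmented system approach \cite{Bj67}, in the form given in \cite{CD}.

\begin{proof}
Assume $\eta<1$. For $0\le\alpha,\beta\le1$ let
\[
A(\alpha,\beta)=\begin{bmatrix}1&2\\3&6+\alpha\\0&\beta\end{bmatrix},\qquad \kappa(A(\alpha,\beta))\le\frac{64}{\sqrt{\alpha^2+10\beta^2}}.
\]
For other dimensions, pad with an identity block and zero rows. If $m=n$, only $\beta=0$ is used and the third row is dropped. Put $\sigma=64/\kappa_0$ and $\eps=\min\{\sigma,u_r/2\}$.

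Multiply the matrix by a large $\Lambda$. Let $\varphi(t)-t$, for $t\ge0$, be the hat function of height $\Lambda\eps$ and half-width $3\Lambda$ centered at $\Lambda(6+\alpha)$. Then $\varphi$ replaces $\alpha$ by $\alpha+\eps$. It fixes the other data, the constants, and the output if $\Lambda$ is large enough. Lemma~\ref{lem:deform}, with $u_r$ in place of $u$, shows that one output is possible for both problems. Their solutions $x,x'$ therefore satisfy $\eta\ge\|x-x'\|/(\|x\|+\|x'\|)$. This ratio does not depend on $\Lambda$, so we evaluate it for $\Lambda=1$.

First take $A(\sigma,0)$ and $b=(2,6+\sigma,0)^T$. Both problems are consistent, with $x=(0,1)^T$ and $x'=(2\eps,\sigma)^T/(\sigma+\eps)$. Hence $\eta\ge\eps/(3\sigma)$.

Next take $A(0,\sigma)$ and $b=(1,3,0)^T+\rho_0(3,-1,0)^T$. Then $x=(1,0)^T$ and
\[
x_2'=-\frac{\eps\rho_0}{\sigma^2+\eps^2/10},\qquad x_1'+2x_2'=1-\tfrac3{10}\eps x_2'\ge1.
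\]
Both residual norms are at most $\sqrt{10}\rho_0$, both solution norms are at least $1/\sqrt5$, and both matrix norms are at least $\sqrt{50}$. So both problems lie in the class, and $\eta\ge\Delta/(2+\Delta)$ with $\Delta=\eps\rho_0/(1.1\sigma^2)$. The two estimates give the claim.
\end{proof}

\section{Test problems}\label{sec:test}
We now assume the hypotheses of Theorem~\ref{th:lower}. We use Case~I, with $q=1$, for parts (i) and (ii), and Case~II, with $q=2$, for part (iii).

\subsection{Construction}
Choose $x\in\R^n$, $y\in\R^m$, $V\in\R^{n\times q}$, and $W\in\R^{m\times q}$ whose entries are algebraically independent over $\Q(\cC)$. Let $F_0$ be the field generated by these entries and $\cC$. In Case~I put $r=0$. In Case~II let $r$ be a small nonzero rational multiple of $(I-WW^\dagger)y$.

Choose matrices $Y$ and $Z$ over $F_0$ whose columns are bases of the null spaces of $[W,r]^T$ and $V^T$, with $Z^Tx=e_1$. The matrix $Y$ has $m'=m-1$ columns in Case~I and $m'=m-3$ in Case~II, so $m'\ge n-q$. Let $T\in\R^{m'\times(n-q)}$ have entries that are algebraically independent over $F_0$, and put
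\[
A_0=(a_{ij})=YTZ^T,\qquad b_0=A_0x=YTe_1.
\]
Then $A_0$ has rank $n-q$, $A_0V=0$, and $[W,r]^TA_0=0$. The test problem is
\[
A_\sigma=A_0+\sigma WV^\dagger,\qquad b_\sigma=A_\sigma x+\sigma r,\qquad \sigma=2\|A_0\|\|VW^\dagger\|/\kappa_0.
\]
Its solution is $x$, its residual is $\sigma r$, and $A_\sigma^\dagger=A_0^\dagger+\sigma^{-1}VW^\dagger$. In particular, $\kappa(A_\sigma)/\kappa_0\to1/2$.

Let $v_l$ and $w_l$ be the columns of $V$ and $W$. The sensitivity of the solution will be described by the linear forms
\[
\omega_l(\dot A)=r^T\dot Av_l-w_l^T\dot Ax=\sum_{i,j}\omega_{l,ij}\dot A_{ij},\qquad l=1,\dots,q.
\]

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(a)] The entries of $A_0$ and $b_0$ have distinct absolute values and are transcendental over $F_0$.
\item[(b)] The $N$ coefficients of $\omega_1$ are linearly independent over $\Q$. In Case~II so are those of $\omega_1+\tau\omega_2$, for every $\tau\in\Q$.
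\item[(c)] In Case~II, no two of the $N$ vectors $(\omega_{1,ij},\omega_{2,ij})$ are proportional.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) These entries have the form $(Y^Te_i)^TT(Z^Tz)$ with $z\in\{e_1,\dots,e_n,x\}$. The kernels of $Y^T$ and $Z^T$ are generic subspaces of codimension at least two. They therefore meet trivially each plane spanned by two of the $e_i$, or by two of the vectors $z$, respectively. So the entries are nonzero and pairwise nonproportional linear forms in $T$ over $F_0$.

(b) The coefficients are $r_iv_j-w_ix_j$, where $v$ and $w$ are the relevant combinations of columns. In a rational relation, compare the coefficients of $x_j$ and use the rational independence of the $w_i$.

(c) The determinant formed from positions $(i,j)$ and $(i',j')$ is a polynomial in $x$ and $V$. If $i\neq i'$, it is nonzero at $V=0$. If $i=i'$ and $j\ne j'$, it is nonzero at $x=0$.
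\end{proof}

Let $F=F_0(Te_1)$, which contains the entries of $b_0$. Complete the entries $T_{il}$ with $l\ge2$ to a transcendence basis of $\R$ over $F$. The partial derivatives $\partial/\partial T_{il}$ then extend to derivations $\R\to\R$ that vanish on $F$. Let $\cD$ be their real span. The map $D\mapsto DA_0$ is injective on $\cD$. We put $d=\dim\cD=m'(n-q-1)$ and $\nu=N-d$, so that
\begin{equation}\label{eq:nu}
\nu=2m+n-2\ \text{ in Case I},\qquad \nu=3m+3n-9\ \text{ in Case II}.
\end{equation}

\subsection{Undetected perturbations}
Suppose that a part of Theorem~\ref{th:lower} fails for infinitely many members of the sequence. Fix a nonprincipal ultrafilter that contains the set of their indices. We identify sequences that agree on a set in the ultrafilter, and take limits, $O$, and $o$ along it. Real sequences then form an ordered field, and each has a limit in $[-\infty,\infty]$. It suffices to prove the asserted inequalities along the ultrafilter.

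Consider the exact run on $(A_\sigma,b_\sigma)$. Its list of high precision operations has bounded length, so we may regard $S$, $M$, and the types of these operations as fixed. An operation with a zero operand or result is preserved by every $\varphi$ as in \eqref{eq:lip} that is odd, and we ignore it. After taking absolute values and rearranging, each remaining operation is a relation
\begin{equation}\label{eq:rel}
p+p'=p''\quad(p'\le p)\qquad\text{or}\qquad pp'=p''
\end{equation}
between positive sequences. Let $X$ be the finite set consisting of these sequences and the absolute values of the data and of the nonzero constants.

Put $\eps=u\sigma$. We call $\dot A\in\R^{m\times n}$ \emph{undetected} if there are sequences $\psi(p)$, $p\in X$, with the following properties.
\begin{enumerate}
\item[(U1)] $\psi(p)=O(p)$ and $\psi(p)-\psi(p')=O(p-p')$ for all $p,p'\in X$.
\item[(U2)] $\psi$ vanishes on the constants, $\psi(|(b_\sigma)_i|)\to0$, and $\psi(|(A_\sigma)_{ij}|)\to\operatorname{sign}(a_{ij})\dot A_{ij}$.
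\item[(U3)] Either $\varphi(p)=p+\eps\psi(p)$ preserves the relations \eqref{eq:rel} exactly, or $\eps=O(u_r)$ and they hold in the form
\[
\varphi(p)+\varphi(p')-\varphi(p'')=o(\eps p'),\qquad \varphi(p)\varphi(p')/\varphi(p'')=1+o(\eps).
\]
\end{enumerate}

\begin{lemma}\label{lem:undetected}
If every real multiple of $\dot A$ is undetected, then $\omega_l(\dot A)=0$ for $l=1,\dots,q$.
\end{lemma}

\begin{proof}
Extend $\eps\psi$ to an odd piecewise linear function that is constant beyond $\max X$. By (U1) its Lipschitz constant is $O(\eps)=o(u)$. By (U3) each high precision operation is preserved up to a relative error of at most $u_r$. For additions this uses that $p'$ is the smallest of the three numbers. Hence Lemma~\ref{lem:deform} applies.

The deformed data are $A'=A_\sigma+\eps\dot A'$ and $b'=b_\sigma+\eps\dot b'$, with $\dot A'\to\dot A$ and $\dot b'\to0$. Since $\|A'^\dagger-A_\sigma^\dagger\|=O(\eps/\sigma^2)$, we have $\sigma A'^\dagger\to VW^\dagger$. Using $A_\sigma^Tr=0$, the solution $x'$ of the deformed problem satisfies
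\begin{align*}
\frac{x'-x}{u}&=\sigma^2A'^\dagger(A'^\dagger)^T\dot A'^Tr+\sigma A'^\dagger(\dot b'-\dot A'x)\\
&\to V(W^TW)^{-1}\big(\omega_l(\dot A)\big)_{l=1}^q.
\end{align*}
Its residual norm is at most $\sigma\|r\|+O(u\sigma)$, and $\kappa(A')/\kappa_0\to1/2$. Both problems thus belong to $\cP(\kappa_0,\rho_0)$. In Case~I this follows from $\rho_0\ge u$. In Case~II it follows from $\kappa_0^{-1}=O(\rho_0)$, if $r$ was chosen small enough.

The outputs $\xhat$ and $\varphi(\xhat)$ both have error at most $Cu$, and they differ by at most $\frac u4\|\xhat\|$. The limit above therefore has norm at most $(2C+1)\|x\|$. This bound also holds for every multiple of $\dot A$, so the limit is zero.
\end{proof}

We also need leading coefficients. The positive sequences form a vector space over $\Q$ under multiplication, and those with a limit in $(0,\infty)$ form a subspace. Choose a complement $\Gamma$. Each positive $p$ has a unique \emph{scale} $\gamma(p)\in\Gamma$ such that
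\[
c(p)=\lim p/\gamma(p)\in(0,\infty).
\]
Both $\gamma$ and $c$ are multiplicative. Of two different scales, one is $o$ of the other. The data and constants have scale $1$.

\section{Lower bounds for any residual precision}\label{sec:any}
The deformations in this section preserve the high precision operations exactly, so $u_r=0$ is allowed.

\subsection{Additions}
\begin{lemma}\label{lem:add}
In both cases, $S\ge N-2\nu$.
\end{lemma}

\begin{proof}
Let $L$ be the space of real vectors $(t_p)_{p\in X}$ such that
\begin{itemize}
\item $t_p=t_{p'}$ whenever $p/p'\to1$;
\item $t_p=0$ on the constants and on the entries of $b_\sigma$;
\item $t_p=t_{p'}=t_{p''}$ for each addition, and $t_p+t_{p'}=t_{p''}$ for each multiplication.
\end{itemize}
For $t\in L$, the map $\varphi(p)=pe^{\eps t_p}$ preserves \eqref{eq:rel} exactly. It satisfies (U1), because either $t_p=t_{p'}$ or $|p-p'|$ is comparable to $\max\{p,p'\}$. Write $t_{ij}$ for the coordinate at $|(A_\sigma)_{ij}|$. Lemma~\ref{lem:undetected} gives
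\[
\sum_{i,j}t_{ij}\,\omega_{1,ij}\,a_{ij}=0.
\]
If $t$ is rational, we may apply any $D\in\cD$ to this identity. It follows that the matrix $(t_{ij}\omega_{1,ij})$ is orthogonal to every $DA_0$. As $L$ is spanned by rational vectors, this holds for all $t\in L$. The $\omega_{1,ij}$ are nonzero, so the projection of $L$ onto the coordinates $t_{ij}$ has dimension at most $N-d=\nu$.

For $D\in\cD$ put $t_p=Dc(p)/c(p)$, and impose $t_p=t_{p'}$ for each addition. These are at most $S$ linear conditions on $D$. They imply $t_{p''}=t_p$, since $c(p'')$ is either $c(p)+c(p')$ or $c(p)$. The other equations of $L$ hold automatically. Since $t_{ij}=Da_{ij}/a_{ij}$ determines $D$, we obtain $d-S\le\nu$.
\end{proof}

\subsection{Multiplications}
\begin{lemma}\label{lem:half}
In both cases, $M\ge(d-m)/2$.
\end{lemma}

\begin{proof}
Let $E$ be the rational span of the constants, the entries of $b_\sigma$, and all sequences that occur in multiplications. Let $E_0\subset\R$ consist of the limits of the bounded elements of $E$. We claim that every $a_{ij}$ lies in $E_0$.

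Otherwise there is a $\Q$-linear map $\theta:\R\to\Q$ that vanishes on $E_0$ but not on every $a_{ij}$. The map $z\mapsto\theta(\lim z)$ on bounded sequences extends to a $\Q$-linear map $\psi$ from all sequences to $\Q$ that vanishes on $E$. If $z\to0$, then $\psi(z)=0$. Otherwise $z$ is bounded away from zero and $\psi(z)$ is a fixed number. Thus $\psi(z)=O(z)$ for each $z$, which gives (U1). Additions are preserved because $\psi$ is additive, and multiplications because their sequences are not moved. The same is true of every real multiple of $\psi$. Lemma~\ref{lem:undetected} gives $\sum\omega_{1,ij}\theta(a_{ij})=0$, contradicting Lemma~\ref{lem:generic}(b).

Some $d$ of the $a_{ij}$ are algebraically independent over $\Q(\cC)$. Elements of $E$ that converge to them are also algebraically independent, since a polynomial relation would pass to the limit. But $E$ lies in a field generated over $\Q(\cC)$ by the $m$ entries of $b_\sigma$ and two sequences for each multiplication. Hence $d\le m+2M$.
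\end{proof}

In Case~I, these two lemmas and \eqref{eq:nu} prove Theorem~\ref{th:lower}(i).

\section{Lower bounds without spare digits}\label{sec:tight}
We now assume $u=O(u_r\kappa_0)$, that is, $\eps=O(u_r)$. We first extract a fixed system of equations from the algorithm. This system plays the role of the residual in iterative refinement. We then bound its size.

\subsection{Certificates}
A \emph{certificate} is a finite family of unknowns $k$ with positive values $c_k$, together with additive equations $c_k+c_{k'}=c_{k''}$ and multiplicative equations $c_kc_{k'}=c_{k''}$ that these values satisfy. An unknown may occur more than once in an equation. Some unknowns are \emph{pinned} and have values in $F$, and the others are \emph{free}. Among the free unknowns are $N$ \emph{entries}, with values $|a_{ij}|$.

A \emph{variation} is a real vector $\dot c$ that vanishes on the pinned unknowns. Its entries define a matrix $\dot A_{ij}=\operatorname{sign}(a_{ij})\dot c_k$, so the $\omega_l$ are linear forms in $\dot c$. The linearization of an equation $e$ is
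\[
\ell_e(\dot c)=\dot c_k+\dot c_{k'}-\dot c_{k''}\qquad\text{or}\qquad
\ell_e(\dot c)=\frac{\dot c_k}{c_k}+\frac{\dot c_{k'}}{c_{k'}}-\frac{\dot c_{k''}}{c_{k''}}.
\]
Let $\cT$ be the space of variations on which all $\ell_e$ vanish. The defining requirement of a certificate is that $\omega_1,\dots,\omega_q$ vanish on $\cT$.

\begin{lemma}\label{lem:cert}
There is a certificate with at most $S$ additive and at most $M$ multiplicative equations.
\end{lemma}

\begin{proof}
Let $\Gamma_0=\{\gamma(p):p\in X\}$. Introduce an unknown $[\gamma,p]$ for each $\gamma\in\Gamma_0$ and $p\in X$ with $\gamma=O(p)$. Identify $[\gamma,p]$ and $[\gamma,p']$ when $p-p'=o(\gamma)$.

We abbreviate $[\gamma(p),p]$ by $[p]$ and give it the value $c(p)$. If $\gamma=o(p)$, give $[\gamma,p]$ the value $1+\lim(p-p_0)/\gamma$, where $p_0$ is the smallest element of $X$ with $p-p_0=O(\gamma)$. These values are positive and respect the identifications. The unknowns $[p]$ of the constants and of $b_\sigma$ are pinned, and those of $A_\sigma$ are the entries. By Lemma~\ref{lem:generic}(a), the entries are distinct and not pinned.

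For each multiplication in \eqref{eq:rel}, take the equation $c_{[p]}c_{[p']}=c_{[p'']}$. For each addition, take
\[
c_{[\gamma,p]}+c_{[\gamma,p']}=c_{[\gamma,p'']},\qquad\gamma=\gamma(p').
\]
The values satisfy this equation both when $p$ has scale $\gamma$ and when $\gamma=o(p)$. In the latter case $p$ and $p''$ have the same $p_0$.

Let $\dot c\in\cT$, and define
\[
\psi(p)=\sum_{\gamma\in\Gamma_0,\ \gamma=O(p)}\gamma\,\dot c_{[\gamma,p]}.
\]
Then $\psi(p)/p\to\dot c_{[p]}/c_{[p]}$, which gives (U3) for multiplications. In $\psi(p)-\psi(p')$, the terms with $p-p'=o(\gamma)$ cancel and the others are $O(p-p')$. This gives (U1). For an addition, consider $\psi(p)+\psi(p')-\psi(p'')$. The terms of scale larger than $\gamma(p')$ cancel because $p''-p=p'$. Those of scale $\gamma(p')$ cancel because $\dot c\in\cT$. What remains is $o(p')$, which gives (U3) for additions.

Finally, a constant $\alpha\in X$ has $\psi(\alpha)=o(1)$. Subtract this sequence from $\psi(p)$ for every $p\in X$ with $p\to\alpha$. Differences within this group are unchanged, and only values of scale $1$ are altered, by $o(1)$. So (U1) and (U3) are retained, and (U2) now holds. Every $\dot c\in\cT$ thus defines an undetected matrix. Since $\cT$ is a linear space, Lemma~\ref{lem:undetected} completes the proof.
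\end{proof}

We simplify the certificate as follows. Discard equations until the $\ell_e$ are linearly independent on variations, without changing $\cT$. Then $\omega_l=\sum_e\lambda_{l,e}\ell_e$ for unique multipliers $\lambda_{l,e}$. Discard the equations whose multipliers are all zero, and the unknowns that no longer occur. Every entry still occurs, because its coefficient in $\omega_1$ is nonzero. The result is again a certificate, and $\cT$ refers to it from now on.

In Case~I put $\omega=\omega_1$. In Case~II put $\omega=\omega_1+\tau\omega_2$ for a rational $\tau$, chosen so that
\begin{equation}\label{eq:mult}
\omega=\sum_e\lambda_e\ell_e\qquad\text{with all }\lambda_e\neq0.
\end{equation}
We use two facts repeatedly.
\begin{enumerate}
\item[(F1)] For $D\in\cD$, the vector $Dc$ lies in $\cT$, and its entries determine $D$. This follows by differentiating the equations. We write $t_k=Dc_k/c_k$.
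\item[(F2)] If a variation satisfies the linearized additive equations and vanishes on all unknowns of multiplicative equations, then it vanishes on the entries. Indeed, these variations form a subspace of $\cT$ that is spanned by rational vectors. On a rational vector, $\omega=0$ forces the entries to vanish by Lemma~\ref{lem:generic}(b).
\end{enumerate}
Recall also that a subspace on which a nondegenerate quadratic form vanishes has at most half the dimension of the whole space.

\subsection{Small residuals}
\begin{lemma}\label{lem:full}
In both cases, $M\ge d$.
\end{lemma}

\begin{proof}
Apply $D\in\cD$ to the coefficients in \eqref{eq:mult}, and evaluate the resulting identity at $Dc$. The coefficients of $\omega$ and of the additive forms lie in $F$, and $\ell_e(Dc)=0$ for all $e$. Only derivatives of the coefficients $\pm1/c_k$ contribute. Hence
\[
0=\sum_{e\ \mathrm{mult.}}\lambda_e(t_{k''}^2-t_k^2-t_{k'}^2)=2\sum_{e\ \mathrm{mult.}}\lambda_et_kt_{k'}.
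\]
The image of the linear map $D\mapsto(t_k,t_{k'})_{e\ \mathrm{mult.}}$ is thus a subspace on which a nondegenerate quadratic form in at most $2M$ variables vanishes. Its dimension is at most $M$. The map is injective by (F1) and (F2).
\end{proof}

In Case~I, Lemmas~\ref{lem:add} and \ref{lem:full} prove Theorem~\ref{th:lower}(ii).

\subsection{Larger residuals}
In Case~II the certificate must account for two forms, and the ratio of their coefficients is different at every entry. This forces further equations.

\begin{lemma}\label{lem:large}
In Case~II, $2S+3M\ge6N-8\nu$.
\end{lemma}

\begin{proof}
Let the certificate have $K\le S+M$ equations and $P$ free unknowns. By independence and (F1),
\begin{equation}\label{eq:PK}
P-K=\dim\cT\ge d.
\end{equation}

\emph{Step 1: flows.} Each equation $e$ has three \emph{slots}, one for each term of $\ell_e$. A slot $s$ is attached to an unknown $k$ and has a coefficient $\beta_s$, equal to $\pm1$ or $\pm1/c_k$. Give it the flow $f_s=\lambda_e\beta_s$ and the label $\mu_s=\mu_e=\lambda_{2,e}/\lambda_e$.

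Attach one further \emph{terminal} slot to each entry $k$. Its flow is $-\omega^{(k)}$ and its label is $\omega_2^{(k)}/\omega^{(k)}$, where the superscript denotes the coefficient of $\dot c_k$. Terminal flows and labels lie in $F$. The $N$ terminal labels are distinct by Lemma~\ref{lem:generic}(c). All flows are nonzero. Comparing coefficients in the expansions of $\omega$ and $\omega_2$ gives, at each free unknown $k$,
\begin{equation}\label{eq:flow}
\sum_{s\text{ at }k}f_s=0,\qquad\sum_{s\text{ at }k}\mu_sf_s=0.
\end{equation}

Let $\deg k$ be the number of slots at $k$. Call a free unknown \emph{mixed} if its slots do not all have the same label. By \eqref{eq:flow}, $\deg k\ge2$ for free unknowns and $\deg k\ge3$ for mixed ones. If $J$ slots are attached to pinned unknowns, then
\begin{equation}\label{eq:deg}
\sum_{k\text{ free}}(\deg k-2)=3K-J+N-2P.
\end{equation}

\emph{Step 2: the number of labels.} Let there be $R$ distinct labels and $P'$ mixed unknowns. We claim that
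\begin{equation}\label{eq:labels}
R-P'\le\nu.
\end{equation}
Consider real functions $\chi$ on the set of labels such that $\sum_{s\text{ at }k}\chi(\mu_s)f_s=0$ at every mixed $k$. They form a space of dimension at least $R-P'$. The same equation holds automatically at the other free unknowns. Hence
\[
\sum_e\chi(\mu_e)\lambda_e\ell_e(\dot c)=\sum_{k\text{ entry}}\chi(\mu^{(k)})\,\omega^{(k)}\dot c_k,
\]
where $\mu^{(k)}$ is the terminal label at $k$. The form on the right determines $\chi$, because the $\ell_e$ are independent. It involves only the $N$ entries, and it vanishes on the $d$-dimensional space given by (F1). Such forms make up a space of dimension $\nu$, which proves \eqref{eq:labels}.

\emph{Step 3: derivations that only rescale the flows.} Let $\cD'$ consist of the $D\in\cD$ such that
\begin{enumerate}
\item[(a)] $D\mu=0$ for every label $\mu$;
\item[(b)] $Df_s=0$ at every slot of a pinned unknown;
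\item[(c)] for each free $k$ there is a number $g_k$ with $Df_s=g_kf_s$ at all slots of $k$.
\end{enumerate}
Here (a) is at most $R-N$ linear conditions, and (b) is at most $J$. Given (a), the vector $(Df_s)_{s\text{ at }k}$ satisfies both equations \eqref{eq:flow}. Their solution space contains $(f_s)$. Its dimension is $\deg k-2$ if $k$ is mixed and $\deg k-1$ otherwise. So (c) is at most $\sum_k(\deg k-2)-P'$ further conditions. By \eqref{eq:PK}, \eqref{eq:deg}, and \eqref{eq:labels}, the total number of conditions is at most
\[
R-P'+3K-2P\le\nu+K-2d.
\]
Therefore
\begin{equation}\label{eq:dimlow}
\dim\cD'\ge3d-\nu-K.
\end{equation}

\emph{Step 4: an upper bound on $\dim\cD'$.} Let $D\in\cD'$, and put $g_k=0$ on pinned unknowns. We also have $g_k=0$ on entries, since terminal flows lie in $F$. Put $h_e=D\lambda_e/\lambda_e$. Differentiating $f_s=\lambda_e\beta_s$ shows that at all three unknowns of $e$,
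\[
g_k=h_e\ \text{ if $e$ is additive},\qquad g_k+t_k=h_e\ \text{ if $e$ is multiplicative}.
\]
In the multiplicative case, $t_k+t_{k'}=t_{k''}$ then gives $g_k+g_{k'}-g_{k''}=h_e$.

Define variations $\xi_k=(g_k+t_k)c_k$ and $\zeta_k=g_k\xi_k$. If $e$ is additive, then $g$ is constant on its unknowns, and both $c$ and $Dc$ satisfy the equation. Hence $\ell_e(\xi)=\ell_e(\zeta)=0$. If $e$ is multiplicative, then
\[
\ell_e(\zeta)=h_e(g_k+g_{k'}-g_{k''})=h_e^2.
\]
Since $\zeta$ vanishes on the entries, \eqref{eq:mult} yields
\[
\sum_{e\ \mathrm{mult.}}\lambda_eh_e^2=0.
\]
The image of the linear map $D\mapsto(h_e)_{e\ \mathrm{mult.}}$ on $\cD'$ thus has dimension at most $M/2$.

This map is injective. If all these $h_e$ vanish, then $\xi$ vanishes on the unknowns of multiplicative equations. By (F2) it vanishes on the entries, where it equals $Dc$, and so $D=0$. Hence $\dim\cD'\le M/2$. With \eqref{eq:dimlow} this gives $S+\frac32M\ge3d-\nu=3N-4\nu$.
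\end{proof}

Adding the inequality of Lemma~\ref{lem:add} gives $3(S+M)\ge7N-10\nu$. By \eqref{eq:nu}, this proves part (iii) and completes the proof of Theorem~\ref{th:lower}.

\section{Accuracy of one refinement step}\label{sec:upper}
We prove Theorem~\ref{th:upper} using three standard results \cite[Theorems 8.5, 19.4, and 20.3]{Hig}. A triangular solve, a Householder QR factorization, and a least-squares solve by Householder QR are each exact for data perturbed normwise by a relative amount $O(u)$. In the analysis we normalize $\|A\|=\|x^*\|=1$. Every matrix $B=A+E$ with $\|E\|=O(u)$ then has $\|B^\dagger\|=O(\kappa_0)$ and $B^Tr^*=E^Tr^*$.

\subsection{The initial solution}
We have $x_0=B_0^\dagger(b+\Delta b)$ with $B_0=A+E_0$. The error $z=x^*-x_0$ is
\[
z=-B_0^\dagger(r^*+\Delta b-E_0x^*).
\]
In all three parts $\kappa_0\rho_0=O(1)$, so $\|B_0z\|=O(u\kappa_0\rho_0+u)=O(u)$. Consequently,
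\begin{equation}\label{eq:x0}
\|z\|=O(u\kappa_0),\qquad\|Az\|=O(u).
\end{equation}
The computed residual is $r^*+Az+f$, with $\|f\|=O(u_r)=O(u/\kappa_0)$. It takes $mn$ additions and $mn$ multiplications. The final update of $x_0$ adds an error $O(u)$, so it remains to show that the computed correction $\widehat z$ satisfies $\|\widehat z-z\|=O(u)$.

\subsection{Least-squares system approach}
Here $\widehat z=B^\dagger(r^*+Az+f')$ with $B=A+E$ and $\|f'\|=O(u/\kappa_0+u\rho_0+u^2)$. Thus
\[
\widehat z-z=(B^TB)^{-1}E^Tr^*+B^\dagger(f'-Ez)=O(u\kappa_0^2\rho_0+u+u^2\kappa_0^2)=O(u).
\]
This proves part (i).

For part (iii) we use Winograd's inner product identity \cite{Win68} with a scaling, an idea that appears in Bini's approximate algorithms \cite{Bin}. Compute $\Lambda$ of order $\kappa_0\|A\|/\|x_0\|$ in precision $u$, and put $\xi=\Lambda x_0$. If $n$ is odd, pad with a zero. Writing $a_{ij}$ now for the entries of $A$,
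\begin{equation}\label{eq:wino}
\Lambda(Ax_0)_i=\sum_j(a_{i,2j-1}+\xi_{2j})(a_{i,2j}+\xi_{2j-1})-\sum_j\xi_{2j-1}\xi_{2j}-\sum_ja_{i,2j-1}a_{i,2j}.
\end{equation}
Evaluate the last sum in precision $u$, and the rest of the residual in precision $u_r$. The middle sum is shared by all rows, which gives the stated counts. The error in the residual is $O(u_r\kappa_0+u/\kappa_0)=O(u/\kappa_0)$, so the preceding argument applies.

\subsection{Semi-normal equations approach}
The computed triangular factor and the two triangular solves give
\[
B_1^TB_2\widehat z=A^T(Az+f)+f''.
\]
Here $B_i=A+E_i=QR_i$ for a common $Q$ with orthonormal columns, and $\|E_i\|=O(u)$. The vector $f''$ accounts for the product with $A^T$ and its rounding to precision $u$. By \eqref{eq:x0}, $\|f''\|=O(u_r\rho_0+u^2)$. Rearranging,
\[
B_1^TB_2(\widehat z-z)=B_1^T(f-E_2z)+f''-E_1^T(Az+f).
\]
We have $\|(B_1^TB_2)^{-1}B_1^T\|=O(\kappa_0)$ and $\|(B_1^TB_2)^{-1}\|=O(\kappa_0^2)$. Hence
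\[
\|\widehat z-z\|=O(u_r\kappa_0+u^2\kappa_0^2+u_r\kappa_0^2\rho_0)=O(u).
\]
The product with $A^T$ takes at most $mn$ further operations of each kind. This proves part (ii).

\section{Summary}\label{sec:summary}
We bounded the number of high precision operations that any algorithm in the standard model needs to solve least-squares problems to working accuracy. Table~\ref{tab} lists the results in the range where one refinement step suffices.

\begin{table}[h]
\centering
\begin{tabular}{cc|cc}
residual precision & $\rho_0$ & necessary & sufficient\\ \hline
$u_r\kappa_0=O(u)$ & $\kappa_0^{-2}$ & $\frac32mn$ & $2mn$\\[2pt]
$u_r\kappa_0=\Theta(u)$ & $\kappa_0^{-2}$ & $2mn$ & $2mn$\\[2pt]
$u_r\kappa_0=\Theta(u)$, $m>n$ & $\kappa_0^{-1}$ & $\frac73mn$ & $4mn$
\end{tabular}
\caption{High precision operations for error $O(u)$ on $\cP(\kappa_0,\rho_0)$, for fixed $m\ge n\ge4$ and $\kappa_0\to\infty$ with $\kappa_0\le u^{-1/2}$. Terms $O(m+n)$ are omitted.}\label{tab}
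\end{table}

In this range, we draw the following conclusions.
\begin{itemize}
\item When the residual precision has no spare digits and the residual is small, the classical residual computation is optimal to leading order, separately in additions and in multiplications.
\item Under the same condition on the precision, larger residuals require more high precision work once the dimensions are large. The semi-normal equations step is optimal to within a factor $12/7$, to leading order.
\item Spare digits allow half of the high precision multiplications to be removed. They do not lower the leading term of the bound on additions.
\end{itemize}
The gaps in the first and third rows of the table remain open. The proof of Theorem~\ref{th:lower} also gives no explicit threshold on $u$ and $\kappa_0$ beyond which the counts hold.

\end{document}
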